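# Verifying strong structural controllability of real systems for non-real modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that, for every fixed non-real $\lambda$, it is coNP-complete to decide whether a pair of structural matrices is strong structurally controllable for $\lambda$ when its non-zero entries range over the real numbers. The same holds for the imaginary axis in place of $\lambda$, although testing all $\lambda$ at once takes only linear time. For each fixed $\lambda$ and each fixed number $r$ of inputs, we give a test that runs in time $\mathcal O(n^{r+1}(n+\nu))$, where $n$ is the number of states and $\nu$ the number of non-zero entries. We also determine exactly which subsets of the complex plane occur as the set of possible uncontrollable modes of a real pattern.

## I. Introduction

Let the zero-nonzero pattern $(\mathcal A,\mathcal B)$ of the real matrices in
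$$\dot x(t)=Ax(t)+Bu(t) \tag{1}$$
be given. Following Weber, Reissig and Svaricek [1], we call $(\mathcal A,\mathcal B)$ *strong structurally controllable for* $\lambda\in\mathbb C$ if $(\lambda\,\mathrm{id}-A,B)$ has full row rank for all $(A,B)$ with that pattern. Let $\Lambda$ be the set of those $\lambda$ for which this fails, that is, the set of possible uncontrollable modes of (1).

The algorithm in [1], which builds on [2], [3], decides in linear time whether $0\in\Lambda$ and whether $\Lambda$ contains some $\lambda\ne0$. For complex entries, scaling shows that all $\lambda\neq0$ behave alike, so nothing more can be asked. Real entries can be scaled by real numbers only. We therefore ask: if the test in [1] fails, *which* modes can be uncontrollable, and how hard is it to find out?

The later characterizations in [4], [5] also treat all $\lambda\ne0$ together. The closest work is that of Mousavi, Kouvelas and Johansson [6], who consider the modes in a prescribed set $\Delta\subseteq\mathbb C$. They give a sufficient zero forcing condition, and they assert necessity only for sets $\Delta$ containing a real number. For sign patterns, hardness arises already with real modes [7], [8], which are easy for zero-nonzero patterns. Without inputs, sign patterns that force all eigenvalues to be real, non-real or imaginary are studied in [9]. The attainable arguments of eigenvalues are studied in [10] for patterns whose permitted entries may vanish.

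In this paper, we give an exact combinatorial criterion for $\lambda\in\Lambda$, prove that the test is coNP-complete for each non-real $\lambda$, and show that it is polynomial for any fixed number of inputs. The algorithm alternates the procedure of [1] with merging states whose phases are tied together, and a dimension count limits its branching. Its analysis also leads to a complete list of the possible sets $\Lambda$.

Non-real modes matter in their own right. They describe oscillations that no input can influence, and the solvability of the Riccati equation of linear-quadratic control depends on a rank condition on the imaginary axis alone (Section V-B).

Sections II and III fix notation and recall the linear time test. Section IV states and proves the results, and Section V gives an example and some consequences.

## II. Notation and terminology

We write $\mathbb N=\{1,2,\dots\}$ and $[a;b]=\{a,\dots,b\}$. Throughout, $\mathcal X=(\mathcal A,\mathcal B)\in\{0,*\}^{n\times(n+r)}$, with $n\ge1$ and $r\ge0$, has $\nu$ entries equal to $*$, and $\operatorname{NZR}(j)=\{i\mid \mathcal X_{i,j}=*\}$. The elements of $[1;n]$ are *states*, and the columns of $\mathcal B$ are *input columns*. A *realization* is a real pair $(A,B)$ that is non-zero exactly at the $*$-entries. Thus
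$$\Lambda=\Lambda(\mathcal X)=\{\lambda\in\mathbb C\mid \operatorname{rank}(\lambda\,\mathrm{id}-A,B)<n\text{ for some realization }(A,B)\}.$$

The *phase* of a complex number $z\neq0$ is its argument in $\mathbb T=\mathbb R/\pi\mathbb Z$. The *order* $\operatorname{ord}\lambda$ of $\lambda\ne0$ is the least $k\in\mathbb N$ with $\lambda^k\in\mathbb R$, or $\infty$ if there is none. We denote the phase of $\lambda$ by $\varphi$ and its order by $q$. Then $k\varphi=0$ if and only if $k\equiv0 \pmod q$, where congruence modulo $\infty$ means equality.

## III. Review of the linear time test

We restate the test in terms suited to our purpose.

**Definition 1.** The *terms* of column $j$ are the pairs $(i,0)$ with $i\in\operatorname{NZR}(j)$ and, if $j\le n$, the pair $(j,1)$. For $V\subseteq[1;n]$, a term $(i,k)$ is a *$V$-term* if $i\in V$. We call $V$ a *stopping set* if no column has exactly one $V$-term.

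The name is borrowed from coding theory [11]. Unions of stopping sets are stopping sets, so every $U\subseteq[1;n]$ contains a largest one, denoted $\operatorname{core}(U)$. It is found by *peeling*: start from $V=U$ and, while some column has exactly one $V$-term $(w,k)$, remove $w$ from $V$. A column used for a removal has no $V$-term afterwards, so it is used only once.

**Theorem 1** ([1]–[3]). *Whether $0\in\Lambda$ can be decided in time $\mathcal O(n+r+\nu)$. Moreover, $\Lambda\setminus\{0\}=\emptyset$ if and only if $\operatorname{core}([1;n])=\emptyset$, and this core can be computed within the same time bound.*

Indeed, peeling from $[1;n]$ is the run $L=1$ of the algorithm in [1]. The time bound holds for every $\operatorname{core}(U)$, as one sees by appending, for each $i\notin U$, an input column whose only entry is in row $i$.

## IV. The main results

### A. Main results

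**Theorem 2.** *Let $\lambda\neq0$. Given $\mathcal X$ and $\min\{\operatorname{ord}\lambda,\,n+1\}$, one can decide whether $\lambda\in\Lambda(\mathcal X)$ in time*
$$\mathcal O\!\left(\binom{n+r+1}{r+1}(n+r+\nu)\right).$$
*In particular, for fixed $r$ the whole set $\Lambda(\mathcal X)$ can be determined in polynomial time.*

**Theorem 3.** *Fix a set $\Delta\subseteq\mathbb C$ that contains a non-real number and no non-zero real number. Deciding whether $\Lambda(\mathcal X)\cap\Delta=\emptyset$ is coNP-hard, even if each column of $\mathcal A$ has at most two $*$-entries and each column of $\mathcal B$ has exactly one. The problem is coNP-complete if $\Delta$ is a single non-real number, the imaginary axis, or $\mathbb C\setminus\mathbb R$.*

For every other fixed $\Delta$, the problem is solved in linear time by Theorem 1 and (3) below.

**Theorem 4.** *A set $S\subseteq\mathbb C$ equals $\Lambda(\mathcal X)$ for some $\mathcal X$ if and only if $S\setminus\{0\}$ is empty or*
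$$S\setminus\{0\}=\{\lambda\neq0\mid\operatorname{ord}\lambda\in Q\},$$
*where $1\in Q\subseteq\mathbb N\cup\{\infty\}$ and either $Q$ or its complement is a finite subset of $\mathbb N$. If $\mathcal X$ has $n$ states, that finite set lies in $[1;n]$, and this bound is sharp.*

Theorem 2 is proved in Sections IV-B to IV-D, Theorem 3 in Section IV-E, and Theorem 4 in Section IV-F.

### B. Phase assignments

Let $\lambda\ne0$. Then $\lambda\in\Lambda$ if and only if there is $x\in\mathbb C^n\setminus\{0\}$ such that every column admits an equation
$$\sum_{\text{terms }(i,k)}c_{i,k}\,\lambda^kx_i=0,\qquad c_{i,k}\in\mathbb R\setminus\{0\}. \tag{2}$$
To see this, scale the equation of each column $j\le n$ so that $c_{j,1}=-1$. The equations then read $x^TA=\lambda x^T$ and $x^TB=0$.

**Definition 2.** An entry of a finite list is *stray* if it differs from all other entries and those are equal to one another. In particular, a sole entry is stray. A *phase assignment* for $\lambda$ consists of a non-empty set $W\subseteq[1;n]$ and a map $\theta\colon W\to\mathbb T$ such that, in every column, the list of the phases $\theta(i)+k\varphi$ of the $W$-terms $(i,k)$ has no stray entry.

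**Lemma 1.** *A number $\lambda\neq0$ lies in $\Lambda$ if and only if it has a phase assignment.*

*Proof.* Let $z_1,\dots,z_m$ be non-zero complex numbers. The real solutions of $\sum_t c_tz_t=0$ form a vector space, which is not a finite union of proper subspaces. Hence there is a solution with all $c_t\ne0$ if and only if each $z_t$ lies in the real span of the others. That span is $\{0\}$, a line, or $\mathbb C$, according as the others have no, one, or at least two distinct phases. So $z_t$ lies outside the span exactly when its phase is stray.

Apply this to the non-zero summands of (2), with $W$ the support of $x$ and $\theta(i)$ the phase of $x_i$. Every pair $(W,\theta)$ arises from some $x$, so both directions follow. ∎

The rule on stray entries is the addition rule of Krasner's quotient hyperfield $\mathbb C/\mathbb R^\times$ [12].

The set $W$ of a phase assignment is a stopping set. Conversely, for real $\lambda\ne0$, the map $\theta=0$ on any non-empty stopping set is a phase assignment. Therefore
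$$\Lambda\setminus\{0\}\ne\emptyset\quad\Longrightarrow\quad\mathbb R\setminus\{0\}\subseteq\Lambda. \tag{3}$$

### C. Data structures

We record known phase differences by integer offsets, as is usual for gain graphs [13].

**Definition 3.** A *configuration* $\sigma=(V,P,h)$ consists of a stopping set $V$, a partition $P$ of $V$ into non-empty *blocks*, and a map $h\colon V\to\mathbb Z$. A phase assignment $(W,\theta)$ *fits* $\sigma$ if $W\subseteq V$ and there are $\xi_C\in\mathbb T$ such that
$$\theta(i)=\xi_C+h(i)\varphi\qquad\text{for all }C\in P,\ i\in C\cap W. \tag{4}$$

The *symbol* of a $V$-term $(i,k)$ is the pair formed by the block of $i$ and the residue of $h(i)+k$ modulo $q$. A column is *mixed* if its $V$-terms have at least two distinct symbols. It is *critical* if their list of symbols has a stray entry. Critical columns are mixed, since $V$ is a stopping set. If $\sigma$ has $\mu$ mixed columns and $\kappa$ blocks, its *excess* is
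$$e(\sigma)=\mu-\kappa.$$

**Lemma 2.** *Let $V\ne\emptyset$. If $\sigma$ has no critical column, or if $e(\sigma)<0$, then $\lambda\in\Lambda$.*

*Proof.* In the first case, choose the $\xi_C$ in distinct cosets of the countable subgroup $\mathbb Z\varphi$ of $\mathbb T$, and define $\theta$ on $W=V$ by (4). Two terms then have equal phases exactly when they have equal symbols. So Lemma 1 applies.

In the second case, put $x_i=y_C\lambda^{h(i)}$ for $i\in C\in P$, and $x_i=0$ for $i\notin V$, with complex unknowns $y_C$. A column that is not mixed has either no $V$-term, or at least two with a common symbol. In the latter case the numbers $\lambda^{h(i)+k}$ have a common phase. Thus every such column has coefficients for which (2) holds for all $y$. Give all terms of the mixed columns the coefficient $1$. This leaves $\mu$ homogeneous linear equations in $\kappa>\mu$ unknowns. A solution $y\ne0$ yields $x\ne0$. ∎

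We use two operations on configurations.

- *Deleting* $w\in V$ gives the configuration $\sigma-w$. Its set is $\operatorname{core}(V\setminus\{w\})$, to which $P$ and $h$ are restricted. Empty blocks are dropped.
- *Merging* along two $V$-terms $(u,k)$ and $(w,l)$, with $u\in C$, $w\in D$ and $C\ne D$, replaces the blocks $C$ and $D$ by their union. It adds $d=h(u)+k-h(w)-l$ to $h$ on $D$.

Terms with equal symbols that survive an operation still have equal symbols. So neither operation creates a mixed column.

### D. Algorithm

The algorithm calls the procedure in Fig. 1 on the configuration $\sigma_0$ that has $V=\operatorname{core}([1;n])$, singleton blocks and $h=0$.

```
TEST(σ), where σ = (V,P,h)
1  if V = ∅, return false
2  if e(σ) < 0 or no column is critical, return true
3  pick a critical column j, a V-term (w,l) of j with stray symbol,
     and another V-term (u,k) of j
   let C and D be the blocks of u and w, and V' := core(V \ {w})
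4  if C = D, return TEST(σ − w)
5  σ' := result of merging along (u,k) and (w,l)
6  if V' ∩ C = ∅ or V' ∩ D = ∅, return TEST(σ')
7  return (TEST(σ − w) or TEST(σ'))
```
*Fig. 1. Procedure to decide whether $\lambda\in\Lambda$.*

#### 1) A single step

Branching occurs only in line 7. The key point is that the deletion in that line lowers the excess.

**Lemma 3.** *In the situation of line 3, the following hold.*

*(i) Every phase assignment that fits $\sigma$ fits one of the configurations passed to TEST in line 4, 6 or 7, whichever applies.*

*(ii) Each of these configurations has fewer mixed columns than $\sigma$, no more blocks, and no greater excess.*

*(iii) In line 7, $e(\sigma-w)\le e(\sigma)-1$.*

*Proof.* (i) Let $(W,\theta)$ fit $\sigma$. Suppose first that $w\in W$. All $V$-terms of $j$ other than $(w,l)$ share the symbol of $(u,k)$. Those among them that are $W$-terms therefore have phase $\xi_C+(h(u)+k)\varphi$. The phase of $(w,l)$ is not stray, so
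$$\xi_D+(h(w)+l)\varphi=\xi_C+(h(u)+k)\varphi. \tag{5}$$
If $C=D$, this is impossible, because the two symbols differ. If $C\ne D$, it says that $\xi_D=\xi_C+d\varphi$, and the assignment fits $\sigma'$.

Suppose now that $w\notin W$. As $W$ is a stopping set, $W\subseteq V'$, and the assignment fits $\sigma-w$. This covers lines 4 and 7. In line 6, $W$ misses $C$ or $D$. One of $\xi_C,\xi_D$ is then arbitrary and can be chosen to satisfy (5), so the assignment fits $\sigma'$.

(ii), (iii) After either operation, $j$ is no longer mixed. Merging removes exactly one block, so $e(\sigma')\le e(\sigma)$.

Consider the deletion of $w$. Let $E\ne D$ be a block that disappears. Let $i$ be its first state to be peeled, and let $j_E$ be the column used to remove $i$. At that moment, $j_E$ has just one term left. It has at least two $V$-terms, since $V$ is a stopping set. The other $V$-terms belong to states removed earlier, which lie outside $E$. Hence $j_E$ is mixed in $\sigma$ and has no $V'$-term. Distinct blocks $E$ give distinct columns $j_E$. Also $j_E\neq j$ if $E\notin\{C,D\}$, because all $V$-terms of $j$ lie in $C\cup D$.

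Thus, if $m$ blocks other than $C$ and $D$ disappear, the number of mixed columns falls by at least $m+1$. In line 4, at most $m+1$ blocks disappear. In line 7, exactly $m$ do. ∎

#### 2) Correctness and complexity

The recursion terminates by Lemma 3(ii). If it returns true, then $\lambda\in\Lambda$ by Lemma 2. Conversely, let $\lambda\in\Lambda$. By Lemma 1 there is a phase assignment, and it fits $\sigma_0$. By Lemma 3(i), it fits every configuration along some complete branch of the recursion. That branch cannot end in line 1, since $W\ne\emptyset$. So the result is true.

The initial peeling leaves at least $n-|V|$ columns without $V$-terms. Hence $\sigma_0$ has at most $|V|+r$ mixed columns, and $e(\sigma_0)\le r$.

Call an invocation of TEST *proper* if $V\ne\emptyset$ and $e(\sigma)\ge0$. Let $F(\kappa,e)$ be the largest number of proper invocations in a recursion starting with at most $\kappa$ blocks and excess at most $e$. Then $F(0,e)=F(\kappa,-1)=0$. By Lemma 3(ii), every step lowers the number of blocks or the excess, and raises neither. In line 7, merging lowers the former and deleting lowers the latter. Therefore
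$$F(\kappa,e)\le1+F(\kappa-1,e)+F(\kappa,e-1)\qquad(\kappa\ge1,\ e\ge0).$$
By induction, $F(\kappa,e)\le\binom{\kappa+e+1}{\kappa}-1$. There are at most $2F(n,r)+1$ invocations in total. Each scans the columns, peels at most once and copies a configuration, which takes time $\mathcal O(n+r+\nu)$.

It remains to bound the offsets. For a block $C$, let $s(C)=1+\max_Ch-\min_Ch$. Initially $\sum_Cs(C)\le n$, and deleting does not increase this sum. Neither does merging, because afterwards $|h(u)-h(w)|\le1$. So the offsets can be kept in $[0;n-1]$ by shifting each block. Moreover, the integers $h(i)+k$ of two terms in one block differ by at most $n$. The algorithm therefore runs identically for all $q>n$, including $q=\infty$.

Running it for $q\in[1;n+1]$ and using Theorem 1 for $\lambda=0$ determines $\Lambda$. This proves Theorem 2. ∎

### E. Hardness

Let $\lambda$ be non-real, so that $\varphi\ne0$. Given a phase assignment, call the states in $W$ *present* and the others *absent*. A list of two phases has no stray entry exactly when they are equal. A list of three has none exactly when they are all equal or all distinct.

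#### 1) Cells

A *cell* $a$ is a diagonal block of $\mathcal A$ on three states $a,a^+,a^\circ$, with pattern
$$\begin{pmatrix}0&0&*\\ *&*&0\\ 0&*&*\end{pmatrix}$$
and no further entries in these three columns. Every realization of this block is non-singular.

Column $a$ requires that $a$ and $a^+$ be both absent, or both present with
$$\theta(a^+)=\theta(a)+\varphi.$$
If they are absent, column $a^+$ forces $a^\circ$ to be absent. If they are present, column $a^+$ already contains two distinct phases, so $a^\circ$ is present. Columns $a^+$ and $a^\circ$ then only exclude finitely many values of $\theta(a^\circ)$.

No column outside the cell will involve $a^\circ$. So a cell is either absent or present as a whole, and its own columns leave $\theta(a)$ arbitrary. Below, we specify input columns by their sets $\operatorname{NZR}$.

#### 2) Reduction from 3SAT

Take a formula in conjunctive normal form with three distinct literals per clause. Introduce two cells $g,g'$ and the input column $\{g,g'\}$. For each variable, introduce cells $t,f,p,p'$ and input columns
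$$\{g,g',t\},\quad\{g,g',f\},\quad\{p,p'\},\quad\{p,p',t\},\quad\{p,t,f^+\}. \tag{6}$$
The cells $t$ and $f$ represent the variable and its negation. For each clause, with literal cells $\ell_1,\ell_2,\ell_3$, introduce a cell $y$ and input columns
$$\{\ell_1,\ell_2,y\},\quad\{y,\ell_3,g\}. \tag{7}$$

**Lemma 4.** *For every non-real $\lambda$, this pattern has a phase assignment if and only if the formula is satisfiable.*

*Proof.* Suppose that a phase assignment exists. If $g$ were absent, then $g'$, all literal cells, all $p$ and $p'$, and all $y$ would be absent in turn, giving $W=\emptyset$. So $g$ and $g'$ are present with equal phases. By the first two columns in (6), every present literal has phase $\theta(g)$.

Assume that both $t$ and $f$ are present for some variable. The third and fourth columns in (6) force $p$ to be present with phase $\theta(g)$. The fifth column then has the phases $\theta(g),\theta(g),\theta(g)+\varphi$, the last of which is stray. This is a contradiction, so the present literals can all be made true. By (7), every clause contains one of them.

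Conversely, take a satisfying truth assignment. Let the present cells be $g$, $g'$, the true literals, all $p$ and $p'$, and those $y$ for which $\ell_1$ or $\ell_2$ is true. Set $\theta(p)=\theta(p')=\varphi$ for the false variables, and $\theta(a)=0$ for every other present cell $a$. Each input column then has either no present term, or at least two, all of the same phase. ∎

#### 3) Proof of Theorem 3

We modify the pattern in two steps, neither of which affects the existence of a phase assignment.

First, replace each input column $\{a,b,c\}$ with three entries by a new state $v$ with $\operatorname{NZR}(v)=\{a,b\}$, a new cell $z$, and input columns $\{v,z\}$ and $\{z^+,c\}$. These require precisely that $v,z,c$ be all absent, or all present with $\theta(v)=\theta(z)=\theta(c)-\varphi$. The term $(v,1)$ thus takes the place of $(c,0)$, and column $v$ imposes the old condition.

Second, turn each input column into the column of a new state $s$, and add the input column $\{s\}$. Then $s$ is always absent, and column $s$ imposes the old condition. The pattern now has the sparsity claimed in the theorem.

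We check that $0\notin\Lambda$. If $x^T(A,B)=0$, the input columns give $x_s=0$ for all states $s$ of the second step. Non-singularity gives $x=0$ on all cells. The columns $\{v,z\}$ then give $x_v=0$, so $x=0$.

By Lemmas 1 and 4, a satisfiable formula yields $\mathbb C\setminus\mathbb R\subseteq\Lambda$, and an unsatisfiable one yields $\Lambda\subseteq\mathbb R\setminus\{0\}$. Hence $\Lambda\cap\Delta=\emptyset$ if and only if the formula is unsatisfiable, which proves hardness.

For the three listed sets, a non-zero element of $\Lambda\cap\Delta$ is certified by its order, truncated at $n+1$, and a branch of TEST that ends in line 2. Such a branch has at most $n+r$ steps by Lemma 3(ii). The case $\lambda=0$ is covered by Theorem 1. So these problems are in coNP. ∎

The construction has size linear in the formula. Under the exponential time hypothesis, it therefore excludes running time $2^{o(n+r)}$ [14]. The binomial coefficient in Theorem 2 is at most $2^{n+r+1}$.

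### F. The possible sets of modes

We now prove Theorem 4. By Section IV-D, whether $\lambda\ne0$ lies in $\Lambda$ depends only on $\min\{\operatorname{ord}\lambda,n+1\}$. Together with (3), this gives necessity and the bound $[1;n]$. A directed cycle on $n$ states without inputs has $\Lambda=\{\lambda\neq0\mid\lambda^n\in\mathbb R\}$, so the bound is sharp.

For sufficiency, note that the set $\Lambda$ of a direct sum of patterns is the union of their sets. Patterns with one state give $\emptyset$, $\{0\}$ and $\mathbb R\setminus\{0\}$: take $(\mathcal A,\mathcal B)=(0,*)$, or take $\mathcal A=0$ or $\mathcal A=*$ without inputs. It remains to realize
$$Q=\{1\}\cup\{q\in\mathbb N\cup\{\infty\}\mid q>m\}\qquad\text{and}\qquad Q=\{1,m\}$$
for every $m\ge2$, with $0\notin\Lambda$. By (3), it suffices to examine non-real $\lambda$.

Take cells $a_0,\dots,a_m$ and input columns $\{a_{k-1}^+,a_k\}$ for $k\in[1;m]$. These cells are all absent, or all present with $\theta(a_k)=\theta(a_0)+k\varphi$. For $k\in[2;m]$, the *$k$-th filter* consists of a further cell $b_k$ and the input columns
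$$\{a_0,a_1,b_k\},\qquad\{a_0,a_k,b_k\}.$$

If $a_0$ is absent, so is every $b_k$, and $W=\emptyset$. Let $a_0$ be present. The first column of the filter forces $b_k$ to be present with $\theta(b_k)\ne\theta(a_0)$. The second then requires three distinct phases, so $k\varphi\ne0$. Conversely, if $k\varphi\neq0$, all but finitely many values of $\theta(b_k)$ satisfy both columns.

The filters for $k\in[2;m]$ therefore admit exactly the non-real $\lambda$ of order greater than $m$. The filters for $k\in[2;m-1]$, together with the input column $\{a_0,a_m\}$, admit exactly those of order $m$. In both cases $0\notin\Lambda$, since cells are non-singular. ∎

## V. An example and consequences

### A. The effect of one entry

Consider
$$\mathcal A=\begin{pmatrix}0&0&0&*\\ *&0&0&0\\ 0&*&*&0\\ 0&0&*&*\end{pmatrix},\qquad \mathcal B_1=\begin{pmatrix}*\\0\\ *\\0\end{pmatrix},\qquad \mathcal B_2=\begin{pmatrix}*\\ *\\ *\\0\end{pmatrix}.$$
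The test in [1] gives the same output for both pairs: $0\notin\Lambda$, and the core is $[1;4]$.

For non-real $\lambda$, TEST uses columns 1 and 2 to form the block $\{1,2,3\}$ with offsets $0,1,2$, without branching. Columns 3 and 4 then have three distinct symbols each. The input column has offsets $(0,2)$ for $\mathcal B_1$, so it is critical unless $q=2$. For $\mathcal B_2$ it has offsets $(0,1,2)$, so it is critical exactly when $q=2$. In the critical cases, line 4 empties $V$. Hence
$$\Lambda(\mathcal A,\mathcal B_1)=(\mathbb R\cup\mathrm i\mathbb R)\setminus\{0\},\qquad\Lambda(\mathcal A,\mathcal B_2)=\mathbb C\setminus\mathrm i\mathbb R.$$
One additional entry replaces the set of possible non-real uncontrollable modes by its complement in $\mathbb C\setminus\mathbb R$.

### B. Riccati equations

The equation $A^TP+PA-PBB^TP+C^TC=0$ has a stabilizing solution if and only if $(A,B)$ is stabilizable and $(A^T,C^T)$ has no uncontrollable mode on the imaginary axis [15, Ch. 13]. Take $B=\mathrm{id}$, and let patterns for $A$ and $C$ be given. By Theorem 3, deciding whether a stabilizing solution exists for all real realizations is coNP-complete. By Theorem 2, it is polynomial when $C$ has a fixed number of rows. In contrast, the corresponding rank condition on the unit circle can be checked in linear time, by (3) and Theorem 1.

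### C. Patterns without inputs

For $r=0$, the set $\Lambda$ consists of all eigenvalues of real matrices with pattern $\mathcal A$. Theorem 2 decides in time $\mathcal O(n(n+\nu))$ whether the pattern allows an eigenvalue of a given order. With Theorem 1, the same bound applies to deciding whether it allows an eigenvalue on the imaginary axis.

For general $r$, we do not know whether the bound of Theorem 2 can be replaced by a function of $r$ times a polynomial of fixed degree in $n$.
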